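\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\kdtree}{$k$d-tree}
\newcommand{\kdtrees}{$k$d-trees}
\newcommand{\etal}{et al.}
\newcommand{\tail}{\operatorname{tail}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Vantage-Point Trees and Other Sample-Driven Median Trees in Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many indexes for nearest neighbor search halve a point set recursively and choose each cut by looking at the points being cut. Building such a tree level by level takes $\Omega(\log^2 n)$ depth (parallel time). We show that the levels need not wait for one another. Suppose that each node draws a constant number of its own points at random, derives an order from them, and splits at the exact median of that order. Vantage-point trees in any metric space have this form. With unit-cost comparisons on a binary fork-join word RAM, we build every such tree in $O(n\log n)$ work and $O(\log n)$ depth with high probability. Both bounds are optimal for this class, and the output has exactly the distribution of the sequential algorithm.

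For constant dimension, we also build \kdtrees{} under the exact widest-spread rule deterministically, in $O(n\log n)$ work and $O(\log n)$ time on a CREW PRAM. Combined with the logarithmic method, the first construction gives batch insertions and deletions in logarithmic depth with high probability. The results are asymptotic, and the constants are large.
\end{abstract}

\section{Introduction}

Recursive halving is a standard way to index points for nearest neighbor search. In Bentley's \kdtree{}~\cite{bentley}, the coordinate that a node splits on is fixed in advance. Most later variants let the data decide. Friedman \etal{}~\cite{fbf} split on the coordinate in which the node's points are most spread out. A vantage-point tree~\cite{uhlmann,yianilos} picks one of the node's points and splits at the median distance from it, and so it needs no coordinates at all.

These trees are kept balanced by rebuilding, so the depth of construction also governs the depth of a batch update. This is true of the BDL-tree of Yesantharao \etal{}~\cite{bdl} and of the Pkd-tree of Men \etal{}~\cite{pkd}. The direct construction runs $\log n$ selections one after another, for a depth of $\Omega(\log^2 n)$. Sorting avoids the same obstacle by pipelining or by finding many splitters at once, but it has a single order that is known from the start. In a vantage-point tree, the order at a node depends on a point of that node. Which points the node contains depends on the exact medians at all of its ancestors. It appears that one cannot even tell which distances to compute until the level above is finished.

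We show that this dependence costs only a constant factor. A \emph{sample rule} is any rule that determines the order at a node from a constant number of uniformly random points of that node, called its \emph{anchors}. For every sample rule with unit-cost comparisons, we construct the exact-median tree in $O(n\log n)$ work and $O(\log n)$ depth with high probability (Theorem~\ref{thm:main}). The model is binary fork-join on a word RAM. We assume nothing about dimension, spread, or expansion rate, and the output is distributed exactly as in the sequential algorithm. Any guarantee on the queries of the sequential tree therefore carries over.

The construction has three parts. First, a pipeline refines the medians along a path simultaneously, with upper levels running ahead of lower ones. Second, when a node needs its anchors, the pipeline has confined the node's points to a set at most twice too large. The true anchor is then one of the first few remaining entries in a random sequence, and can be named with a constant expected number of bits. We try all such names along the path in parallel. Third, we check the result and keep the correct levels in a way that does not bias the anchors.

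The widest-spread rule reads every point of a node, so it is not a sample rule. For constant dimension we handle it, and any rule based on a constant-size aggregate, deterministically in $O(n\log n)$ work and $O(\log n)$ CREW PRAM time (Theorem~\ref{thm:aggregate}). Finally, we maintain a logarithmic number of sample-rule trees under batches of $B$ updates in $O(\log(n+B))$ depth with high probability (Theorem~\ref{thm:dynamic}). We have not implemented these algorithms, and we prove no new query bounds.

\section{Related Work}

Yesantharao \etal{}~\cite{bdl} state a depth of $O(\log n\log\log n)$ for building a round-robin \kdtree{}. Their analysis treats the upper half of the levels as a problem of size $O(\sqrt n)$. That half has about $\sqrt n$ nodes, but it still partitions all $n$ points. Each of its levels waits for a partition of $\Omega(\sqrt n)$ points, so the algorithm as described has fork-join depth $\Omega(\log^2 n)$. Blelloch \etal{}~\cite{writeefficient} and Men \etal{}~\cite{pkd} obtain $O(\log^2 n)$ depth with approximate medians, while also optimizing writes and cache misses, respectively. Agarwal \etal{}~\cite{mpc} use sampling to build \kdtrees{} in the massively parallel model. We know of no published work-efficient construction of vantage-point trees or widest-spread \kdtrees{} with logarithmic depth.

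Other metric indexes have been parallelized under assumptions on the data. Gu \etal{}~\cite{cover} build cover trees in polylogarithmic depth, and Ding \etal{}~\cite{skiplist} build metric skip lists in $O(\log^3 n)$ depth. Both assume a constant expansion rate, under which their structures also have query guarantees.

Sorting takes $O(n\log n)$ work and $O(\log n)$ time on a PRAM~\cite{aks,cole}. With binary forking, Blelloch \etal{}~\cite{bfgs} reach $O(\log n)$ depth using randomization, and Ahmad \etal{}~\cite{ahmad} do so without atomic instructions. Cole and Ramachandran~\cite{spms} sort deterministically in $O(n\log n)$ work and $O(\log n\log\log n)$ depth.

We borrow several ideas. Bracketing a rank with a sample is due to Floyd and Rivest~\cite{floyd}, and building many levels before moving the points follows~\cite{mpc,pkd}. Our buffers shrink with time and grow with depth, as in Paterson's version of the AKS network~\cite{paterson}. Estimating larger terms of a sum from more samples is the principle of multilevel Monte Carlo~\cite{giles}. Ahmad \etal{}~\cite{ahmad} use both recomputation in place of synchronization and the grouping primitive below. Taking the first member of a set in a shared random order is a standard coupling~\cite{broder}, and keeping the verified prefix of a speculative sample appears in parallel sampling~\cite{anari}. Theorem~\ref{thm:aggregate} uses a grid of counts, as does the bulk loading of Procopiuc \etal{}~\cite{bkd}.

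\section{Preliminaries}

\subsection{Median Trees and Splitting Rules}

Let $P$ be a set of $n$ points with distinct identifiers, which are used to break ties. Each node $v$ of a \emph{median tree} has a \emph{cell} $P_v\subseteq P$ of size $n_v$, and the root has cell $P$. If $n_v>1$, then $v$ has a total order $<_v$ on $P$. Its left child receives the $\lceil n_v/2\rceil$ smallest points of $P_v$, and its right child receives the rest. A node of depth $i$ thus has $\lfloor n/2^i\rfloor$ or $\lceil n/2^i\rceil$ points. All points are stored at leaves.

An internal node stores a description of its order and its \emph{splitter}, the largest point of its left child. Once the orders and the sequence of leaves are known, one reduction per node finds all splitters in $O(n\log n)$ work and $O(\log n)$ depth.

\subsubsection{Sample Rules}
Fix a constant $r$. Node $v$ draws $r$ anchors independently and uniformly from $P_v$, and $<_v$ is determined by $v$ and its anchors. The anchors stay in the cell. The rule is given as a comparison routine, which must define a total order for every node and every $r$-tuple of points of $P$. We count a comparison as one operation. If it costs more, our work and depth bounds are multiplied by its work and depth.

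With $r=1$, ordering by distance to the anchor gives the vantage-point tree. With $r=2$, one can order by the difference of the distances to the anchors, or by projection onto the line through them. A \kdtree{} that splits on the coordinate of largest variance among $r$ sampled points is another example. The case $r=0$ covers orders that are fixed in advance.

\subsubsection{Aggregate Rules}
Here the points lie in $\mathbb R^d$. Node $v$ splits on a coordinate determined by $v$ and $\bigoplus_{p\in P_v}f(p)$, where $\oplus$ is a commutative monoid operation. The map $f$, the operation $\oplus$, and the choice of coordinate each take constant time. Widest spread is an aggregate rule for constant $d$. So is largest variance, given unit-cost exact arithmetic.

\subsection{Pivots}

This subsection applies to any cell sizes, not only to halving. For a child $c$ of $v$, let $\prec_c$ be $<_v$ if $c$ is a left child, and its reverse otherwise. Then $P_c$ consists of the first $n_c$ points of $P_v$ under $\prec_c$. Let $\tail(c,\delta)$ be the last $\min(\lfloor\delta\rfloor,n_c)$ points of $P_c$.

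A \emph{pivot} $\pi_c$ is a point or the symbol $\bot$, which precedes every point. It is \emph{valid} if it is $\bot$ or if $\pi_c\preceq_c q$ for some $q\in P_c$. Its \emph{slack} is the number of points of $P_c$ that come after it. To \emph{route} a point $p$, we repeatedly move it to a child $c$ with $p\preceq_c\pi_c$. If there is no such child, then $p$ is \emph{stuck}. The following facts are immediate.

\begin{enumerate}
\item[(P1)] With valid pivots, a point is routed only into cells that contain it. The number of stuck points is at most the total slack.
\item[(P2)] The valid pivots for $c$ with slack at most $\delta$ form an interval under $\prec_c$.
\item[(P3)] For $U\subseteq P$, the sets $P_c\cap U$ are the cells obtained by splitting $U$ with sizes $|P_c\cap U|$. A pivot that is valid for $P_c\cap U$ is valid for $P_c$.
\end{enumerate}

\subsection{Computational Model}

We use binary fork-join, in which \textbf{work} counts operations and \textbf{depth} is the length of the longest chain of dependent operations. Threads operate on $\Theta(\log n)$-bit words and can draw a uniform integer from a given range in unit time. Concurrent reads are allowed, and an arbitrary one of several concurrent writes succeeds. We use no atomic instructions. Logarithms are base~2.

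\subsubsection{Parallel Primitives}
\begin{itemize}
\item \textbf{Prefix sums}, reductions, and packing take linear work and logarithmic depth.

\item \textbf{Grouping} arranges at most $n$ labeled points by label, given a bound $n_z\ge1$ on the number with label $z$, where $\sum_z n_z=n$. Let $t=3\lceil\log n\rceil$ and give label $z$ a region of $2tn_z$ slots. Each point writes itself to $t$ random slots of its region. After a join, it marks the first of these that it holds, and the marked slots are packed. Given the other points' choices, each write is uncontested with probability at least $1/2$. Grouping thus takes $O(n\log n)$ work and $O(\log n)$ depth, and fails (detectably) with probability at most $n^{-2}$.

\item \textbf{Circuit evaluation.} Our circuits have gates with $O(1)$ inputs, each performing a comparison, a memory read, or a word operation. A gate is named by $O(1)$ integers. The names of its inputs are computed in constant time from its own name and from random numbers drawn in advance. To evaluate a gate, we evaluate its inputs recursively in parallel, without sharing results. A gate at circuit depth $D$ then costs $O(D)$ depth and $2^{O(D)}$ work, \emph{however large the circuit is}. Summing, ranking, or stably packing $q$ items takes circuit depth $O(\log q)$, using all pairs and balanced binary trees.
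\end{itemize}

\section{Single-Tree Parallel Algorithms}

We build a tree in phases, each of which attempts the top $h$ levels of a subtree with $n$ points. Let $\ell$ be the power of two with $\log n\le\ell<2\log n$, and set
\[
s=\Big\lfloor\frac{\log\ell}{2r+40}\Big\rfloor,\quad K=2^s,\quad
J=\Big\lfloor\frac{\varepsilon\log n}{s}\Big\rfloor,\quad h=Js.
\]
The constant $\varepsilon\in(0,1)$ is fixed in Section~\ref{sec:build}. The constants in $O(s)$ and $O(h)$ depend on $r$ but not on $\varepsilon$. Subtrees below a sufficiently large constant size are built sequentially. We may therefore assume $s\ge4$, $K\ge32s^2$, $\log\ell=O(s)$, and $2^h\ge\ell^3$.

A probability is \emph{negligible} if it is $2^{-\Omega(\ell^{3/2})}$. This property survives a union bound over $n^{O(1)}$ events.

We first work on one path $v_0,\ldots,v_h$ from the root of the phase. The siblings of $v_1,\ldots,v_h$ are its \emph{side nodes}. For $0\le j<J$, \emph{block} $j$ consists of $v_{js},\ldots,v_{js+s-1}$. It is responsible for the pivots of their $2s$ children, and its \emph{top cell} is the cell of $v_{js}$.

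\subsection{Pivots from One Sample}

\begin{algorithm}[t]
\caption{Sampled Pivots for One Block}\label{alg:sample}
\begin{algorithmic}[1]
\Procedure{SamplePivots}{$A$, $(\tilde k_c)$}
\State Cut $A$ into $K^9$ segments of length $w=b/K^9$, and sample one slot from each. The sampled elements \emph{reach} the top node.
\For{$i=1,\ldots,s$ and both children $c$ that are $i$ levels below the top node}
\State Set $a_c=\lfloor(\tilde k_c-7i\Delta)/w\rfloor$.
\State Let $\pi_c$ be the $a_c$-th element under $\prec_c$ among those that reached the parent of $c$, or $\bot$ if there is no such element. Those up to $\pi_c$ reach $c$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sample} finds pivots for a block whose orders are known. The block splits a set $F$ into cells $F_c$ of sizes $k_c$. The input is an array $A$ of $b$ slots, where $b\ge K^9$ is a power of two. Let $\Delta=b/K^4$. We require that the nonempty slots hold distinct elements of $F$, that at most $\Delta$ elements of $F$ are missing, and that $|\tilde k_c-k_c|\le\Delta$ for all $c$. Line~4 aims below the desired rank, by a margin that grows with the level to cover the elements lost above.

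\begin{lemma}\label{lem:sample}
Under these requirements, with probability at least $3/4$, all pivots of Algorithm~\ref{alg:sample} are valid and have slack at most $8s\Delta$.
\end{lemma}

\begin{proof}
For $X\subseteq F$, let $\mu(X)$ be $w$ times the number of sampled elements of $X$. Its mean is within $\Delta$ of $|X|$, and its variance is at most $b^2/(4K^9)$. By Chebyshev's inequality,
\begin{equation}\label{eq:close}
\big|\mu(X)-|X|\big|\le2\Delta
\end{equation}
fails with probability at most $1/(4K)$. Let $H_c$ be $F_c$ without its last $8s\Delta$ elements. With probability at least $3/4$, \eqref{eq:close} holds for all of the $4s+1$ sets $F$, $F_c$, and $H_c$. Assume that it does.

Let $X_c$ be the set of elements that reach $c$. We show by induction on the level $i$ that $X_c\subseteq F_c$ and $\mu(F_c\setminus X_c)\le(7i+4)\Delta$. This is clear at the top node.

If $a_c\le0$, then $\pi_c=\bot$ and $k_c\le(7i+2)\Delta$, since $w\le\Delta$. The inductive claim and the slack bound both follow.

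Now let $a_c\ge1$. By induction, the elements of $F_c$ that reach the parent have $\mu$-weight at least
\[
k_c-2\Delta-(7i-3)\Delta\ \ge\ \tilde k_c-7i\Delta\ \ge\ wa_c.
\]
They precede all other elements that reach the parent. Hence $\pi_c\in F_c$ and $X_c\subseteq F_c$. Moreover, $\mu(X_c)=wa_c>k_c-(7i+2)\Delta$, which completes the induction. If $\pi_c$ were in $H_c$, we would have $\mu(X_c)\le\mu(H_c)\le k_c-(8s-2)\Delta$. This contradicts the previous inequality because $s\ge4$. The slack is therefore at most $8s\Delta$.
\end{proof}

We need Algorithm~\ref{alg:sample} as a circuit of depth $O(s)$. Its output is determined by which sampled slots are empty, the numbers $a_c$ clipped to $[0,K^9+1]$, and the comparisons between sampled elements in the $s$ orders. These data have at most $K^{r+20}\le\sqrt\ell$ bits. The circuit collects them into one word and looks up the positions of the pivots in a table. The table is built at the start of the phase, with all entries in parallel, in $o(n)$ work and $O(\log n)$ depth.

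\subsection{Pipelining a Path}\label{sec:pipeline}

\begin{algorithm}[t]
\caption{Step $\tau$ of Block $j$}\label{alg:step}
\begin{algorithmic}[1]
\Procedure{Step}{$j$, $\tau$}
\If{$\tau\ge\sigma_j$}
\State For each child $c$, estimate the number $k_c$ of copies in its cell that have not left the block.
\State Run \textsc{SamplePivots} $\ell^2$ times independently. For each $c$, take a median of the results under $\prec_c$.
\State Route every copy in the array from the top node with these pivots. A copy \emph{leaves} if it reaches a side node or $v_{(j+1)s}$.
\EndIf
\State Compact the remaining copies into the first half of the next array.
\State Put the copies arriving from block $j-1$ in this step into the second half.
\EndProcedure
\end{algorithmic}
\end{algorithm}

We now find accurate pivots along the whole path. The input has $1\le m\le n$ points and arbitrary known cell sizes $n_c$. To keep all arrays large, we replace each point by $M=2^{10h}$ \emph{copies}, which are consecutive in every order, and multiply all sizes by $M$. Let $b_0$ be the power of two with $Mm\le b_0<2Mm$.

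The pipeline runs for steps $\tau=0,\ldots,9J-1$. At time $\tau$, meaning just before step $\tau$, block $j$ has an array of
\[
b(j,\tau)=b_0K^{2+5j-\tau}\ \ge\ 2^h
\]
slots. Initially block~0 holds all copies, and the other arrays are empty. The arrays are wires of a circuit and are never written out.

Block $j$ has a start time $\sigma_j$, where $\sigma_0\le\cdots\le\sigma_{J-1}<9J$. We require that
\begin{equation}\label{eq:idle}
Mn_{v_{js}}\le b(j,\tau)/(12K)\quad\text{for }0\le\tau<\sigma_j.
\end{equation}
The orders of block $j$ may be chosen as late as time $\sigma_j$, in any way that does not depend on the random numbers of steps $\sigma_j$ and later. For fixed orders we take all $\sigma_j=0$.

Algorithm~\ref{alg:step} shows one step. Write $b=b(j,\tau)$ and $\Delta=b/K^4$. On line~3, let $y_c(\tau')$ be the number of copies that visited $c$ and left the block in step $\tau'$. For each $\rho=1,\ldots,\tau$, we estimate $y_c(\tau-\rho)$ from $\ell^{2\rho}$ fresh uniform slots of that step's array. We subtract these estimates from $Mn_c$ to obtain $\tilde k_c$. Older steps need more samples, but there has also been more time to count them.

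On line~6, we view the array as a matrix with $2K\ell^2$ rows and rotate each row by an independent uniform offset. We then pack each column into $\ell^2$ slots, dropping any overflow. This uses $b/(2K)$ slots, which is half of the next array. Line~7 needs no compaction, as the entire array of block $j-1$ has only $b/K^5$ slots. Copies that reach a side node or $v_h$ are discarded.

The \emph{current pivot} of $c$ is the last under $\prec_c$ of the pivots used for $c$ so far, regarded as a point instead of a copy. It is initially $\bot$.

\begin{lemma}\label{lem:pipeline}
Assume \eqref{eq:idle}. Except with negligible probability, the following hold for every block $j$ and time $\sigma_j\le\tau\le9J$.
\begin{enumerate}
\item[(a)] Let $F$ be the set of copies in the top cell that have not left block $j$. The array holds only copies from $F$, and misses at most $b(j,\tau)/K^4$ of them.
\item[(b)] The current pivots of block $j$ are valid and have slack at most $4mK^{2+5j-\tau}$. At time $9J$ this is at most $m2^{-4h}$.
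\end{enumerate}
If choosing the orders adds circuit depth $O(s)$ per step, then the final pivots are computed in $2^{O(h)}$ work and $O(h)$ depth.
\end{lemma}

\begin{proof}
Call a step successful if its pivots are valid and no column overflows. Suppose that all steps before $\tau$ were successful. By (P1), copies have entered only cells that contain them. A copy of $F$ that is missing from the array of block $j$ is therefore in an earlier block. Those blocks have at most $b\sum_{g\ge1}K^{-5g}\le\Delta$ slots, which proves~(a).

If a point of $P_c$ comes after the current pivot of $c$, then none of its copies has visited $c$. All $M$ of them are still in blocks $0,\ldots,j$, which have at most $2b$ slots. The slack is thus at most $2b/M$, which proves~(b).

We now show that step $\tau$ succeeds. In a block that has started, $k_c=Mn_c-\sum_{\rho\ge1}y_c(\tau-\rho)$. The array of step $\tau-\rho$ has $bK^\rho$ slots. By Hoeffding's inequality, the estimate of $y_c(\tau-\rho)$ errs by more than $\Delta2^{-\rho}$ with probability at most
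\[
2\exp\big(-2\ell^{2\rho}K^{-8}(2K)^{-2\rho}\big)\le2\exp(-\ell^{3/2}),
\]
since $K^{24}\le\ell$. Outside these events $|\tilde k_c-k_c|\le\Delta$, and Lemma~\ref{lem:sample} applies to $F$ by (P3). Its conclusion holds for more than half of the $\ell^2$ runs, except with probability $e^{-\ell^2/8}$. By (P2), the medians are then valid with slack at most $8s\Delta$. By (P1), at most $16s^2\Delta\le b/(12K)$ copies remain. A block that has not started satisfies the same bound by \eqref{eq:idle}.

After the rotations, the number of copies in a column is a sum of independent indicators with mean at most $\ell^2/6$. By a Chernoff bound, it exceeds $\ell^2$ with probability at most $2^{-\ell^2}$. There are $n^{O(1)}$ events in all, so every step succeeds except with negligible probability.

It remains to bound the circuit depth. The estimate with lag $\rho$ takes depth at most $C_1\rho s$ after step $\tau-\rho$, for a constant $C_1$. Every other value in a step is computed from $\ell^{O(1)}$ values, within total depth $C_2s$. Let $\lambda=(C_1+C_2)s$, and suppose that each step $\tau'<\tau$ ends by depth $(\tau'+1)\lambda$. Every estimate for step $\tau$ is then ready by depth
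\[
(\tau-\rho+1)\lambda+C_1\rho s\ \le\ \tau\lambda+C_1s,
\]
so step $\tau$ ends by depth $(\tau+1)\lambda$. The total is $9J\lambda=O(h)$.

The wiring depends only on the sampled positions and the offsets. There are $\ell^{O(J)}=2^{O(h)}$ of these, and we draw them in advance. A gate is named by its type and a constant number of indices, such as its block, step, slot, and position in a summation tree. Circuit evaluation gives the stated bounds.
\end{proof}

\subsection{Finding the Anchors}\label{sec:anchors}

\begin{algorithm}[t]
\caption{Parallel Anchor Search on a Path}\label{alg:anchors}
\begin{algorithmic}[1]
\Procedure{FindAnchors}{$v_0,\ldots,v_h$}
\For{each of $\ell^22^h$ independent seeds and each advice string, in parallel}
\State Run the pipeline with $\sigma_j=6j$. At time $6g$, filter the candidates of blocks $g,g+1,\ldots$, and then select the anchors of block $g$ using the advice.
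\State Accept the run if every anchor is the first entry of its prefix that the final pivots do not exclude.
\EndFor
\State Return the anchors of the first accepted run, or fixed default anchors if there is none.
\EndProcedure
\end{algorithmic}
\end{algorithm}

We return to median splits of all $n$ points under a sample rule. Give each node $u$ a set of $r$ independent infinite sequences of uniform points of $P$. The \emph{true anchors} are defined from the root down: each is the first entry of its sequence that lies in $P_u$. They are independent and uniform in $P_u$, as the rule requires. For $u$ in block $j$ we generate only the first $\ell^2K^{j+1}$ entries of each sequence, called its \emph{prefix}. We will use the bounds
\begin{equation}\label{eq:sizes}
nK^{-j-1}\le n_u\le2nK^{-j}\quad\text{for $u$ in block $j$}.
\end{equation}

Algorithm~\ref{alg:anchors} finds the true anchors along a path. Its start times satisfy \eqref{eq:idle}, because $b(j,\tau)\ge MnK^{3-j}$ for $\tau<6j$. A \emph{seed} consists of the random numbers of the pipeline and one extra set of sample positions for each block. An \emph{advice string} has two positive integers $\alpha,\beta$ for each of the $rh$ anchors, with total sum at most $C_0h$. The integer constant $C_0$ is chosen below. There are at most $2^{C_0h}$ advice strings.

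A side node $c$ \emph{excludes} a candidate $p$ for $u$ if $c$ is no deeper than $u$ and $p\preceq_c\pi_c$. Every point outside $P_u$ belongs to the cell of a side node no deeper than $u$. This gives a fourth fact.
\begin{enumerate}
\item[(P4)] Suppose that these side nodes have valid pivots with slacks at most $\delta_c$. Then no point of $P_u$ is excluded, and every point that is not excluded lies in $P_u\cup\bigcup_c\tail(c,\delta_c)$.
\end{enumerate}

\subsubsection{Filtering}
A prefix is too long to scan in one step, so we filter it gradually. After time $6g$, we keep one list for each aligned group of $K^g$ consecutive entries. For $g=0$ the lists are singletons. For $g\ge1$, we concatenate $K$ lists, delete the entries excluded by the current pivots of blocks before $g$, and keep the first $\ell^2$ survivors. For a node of block $g$, there are now $K\ell^2$ lists, and we concatenate them into its \emph{final list}. Each of these operations has circuit depth $O(s)$.

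\subsubsection{Selection}
Cut each final list of block $g$ into chunks of $K$ entries, padding at the end with a fixed point, and take chunk number $\alpha$. Run Algorithm~\ref{alg:sample} once on the block's array, with the extra sample and the exact sizes $Mn_c$. We call the resulting pivots \emph{provisional}. When this run needs the order of a node $u$, it has already found the pivots down to the depth of $u$. Each anchor of $u$ is the $\beta$-th entry of its chunk that the provisional pivots do not exclude, or the first entry of the chunk if there is no such entry.

The whole selection for a block is again one table lookup. The key now includes the values $\beta$, clipped to $K+1$. For each of the $s$ nodes and each of its $K^r$ possible anchor tuples, it also includes all comparisons among the sample and the $rsK$ chunk entries. This is $O(sK^{r+18})\le K^{r+20}$ bits. Selection therefore has circuit depth $O(s)$. The provisional pivots are not used afterwards.

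\begin{lemma}\label{lem:anchors}
Algorithm~\ref{alg:anchors} takes $2^{O(h)}$ work and $O(h)$ depth. With probability at least $1-2^{-2h}$ over the sequences and the seeds, all true anchors on the path occur in their prefixes and the algorithm returns them.
\end{lemma}

\begin{proof}
There are $2^{O(h)}$ runs and each prefix has length $2^{O(h)}$, so the cost follows from Lemma~\ref{lem:pipeline}. For correctness, we first identify properties of the sequences that do not involve the seeds. We then show that some run finds the true anchors, and that only such runs are accepted.

\emph{Typical sequences.} All cells in the following definitions are those of the true anchors. Let $T_g$ be the union of $\tail(c,4nK^{2+5j-6g})$ over the side nodes $c$ of all blocks $j<g$. Then $|T_g|\le8snK^{-g-3}$. For $u$ in block $g$, define
\begin{align*}
Z_g&=P_{v_{gs}}\cup T_g,\\
Z'_u&=P_u\cup T_g\cup\textstyle\bigcup_c\tail(c,16snK^{-g-2}),\\
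Z''_u&=P_u\cup\textstyle\bigcup_c\tail(c,n2^{-4h}).
\end{align*}
Both unions range over side nodes no deeper than $u$, and the first is restricted to block $g$. From \eqref{eq:sizes} and $K\ge32s^2$ we obtain
\begin{gather*}
|Z_g|\le3nK^{-g}\le3Kn_u,\qquad |Z'_u|\le2n_u,\\
|Z''_u\setminus P_u|\le h2^{-3h}n_u.
\end{gather*}
These sets, and $Z_0,\ldots,Z_{g-1}$, are determined by the sequences of the proper ancestors of $u$. They are thus independent of the sequences of $u$.

Consider a true anchor of $u$. Let $\alpha^*$ be its position among the entries of its sequence that lie in $Z_g$, divided by $K$ and rounded up. Let $\beta^*$ be its position among the entries that lie in $Z'_u$. Call the sequences \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] Every true anchor occurs in its prefix.
\item[(T2)] In each prefix of block $j$, and for each $g\le j$, every aligned group of $K^g$ entries has at most $\ell^2$ entries in $Z_g$.
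\item[(T3)] The sum of $\alpha^*+\beta^*$ over all anchors is at most $C_0h$.
\item[(T4)] In each sequence of each $u$, the first entry in $Z''_u$ lies in $P_u$.
\end{enumerate}
A prefix violates (T1) with probability at most $e^{-\ell^2}$. A group in (T2) has at most 3 entries in $Z_g$ in expectation, so (T2) fails with negligible probability. Condition (T4) fails with probability at most $rh^22^{-3h}$.

For (T3), reveal the sequences one at a time from the root down. Given the earlier ones, for every integer $t\ge0$,
\[
\Pr[\alpha^*>t]\le\Big(1-\frac1{3K}\Big)^{Kt}\le e^{-t/3},\qquad
\Pr[\beta^*>t]\le2^{-t}.
\]
By the Cauchy--Schwarz inequality, the conditional expectation of $e^{(\alpha^*+\beta^*)/12}$ is at most an absolute constant $C$. Hence (T3) fails with probability at most $C^{rh}e^{-C_0h/12}$, which is at most $2^{-3h}$ for a suitable $C_0$. Altogether, the sequences are typical except with probability $2^{-2h-1}$. Fix typical sequences.

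\emph{Some run finds the true anchors.} Take a random seed, and consider an ideal run that chooses its advice as it goes, naming the true anchor whenever possible. Its choices do not depend on future steps, so Lemma~\ref{lem:pipeline} applies to it. Suppose that it reaches time $6g$ with the true anchors in all earlier blocks and with all steps successful.

By Lemma~\ref{lem:pipeline}(b) and (P4), the entries that survive the filter at a time $6g'\le6g$ lie in $Z_{g'}$. By (T2), no list has been truncated. The final list of a node $u$ in block $g$ therefore lies in $Z_g$ and contains every entry of the prefix that is in $P_u$. By (T1), the true anchor is in some chunk $\alpha\le\alpha^*$.

By Lemmas~\ref{lem:pipeline}(a) and~\ref{lem:sample}, with probability at least $3/4$ the extra sample gives valid pivots for the true orders of the block. Their slack is then at most $8s\,b(g,6g)/K^4$ copies, and hence at most $16snK^{-g-2}$ points. In this event we proceed down the block. If the anchors above $u$ are true, then the provisional pivots found so far are exactly these pivots. By (P4), they do not exclude the true anchor, and the entries before it in the chunk that they do not exclude lie in $Z'_u$. Some $\beta\le\beta^*$ therefore names it.

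The ideal run thus finds all true anchors with probability at least $(3/4)^J$ minus a negligible amount, which is at least $2^{-h}$. By (T3), its choices then form an advice string, so it coincides with a run on line~3. The probability that this fails for all $\ell^22^h$ seeds is at most $e^{-\ell^2}$.

\emph{Exactly the correct runs are accepted.} Except with negligible probability, Lemma~\ref{lem:pipeline}(b) holds in every run, for the cells defined by that run's own anchors. Suppose that a run has the true anchors at all proper ancestors of $u$. By (P4), the set of points that its final pivots do not exclude for $u$ contains $P_u$ and is contained in $Z''_u$. By (T1) and (T4), the first such entry of each prefix is the true anchor. By induction along the path, line~4 accepts a run if and only if all its anchors are true.
\end{proof}

\subsection{Parallel Construction}\label{sec:build}

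We now fix $\varepsilon$ so small that $2^h$ calls to the pipeline or to Algorithm~\ref{alg:anchors} take $O(n)$ work in total. Once the orders of the top $h$ levels are given, a constant number of pipeline rounds finds their exact cells.

\begin{lemma}\label{lem:exact}
Given the orders of the top $h$ levels, there is a procedure with $O(n\log n)$ work and $O(\log n)$ depth that either groups $P$ into its exact cells at depth $h$ or reports failure. It fails with probability at most $1/n$.
\end{lemma}

\begin{proof}
We keep a set $U$ of unlabeled points, initially $P$, and the sizes $|P_c\cap U|$. In one round, we run the pipeline on $U$ for each of the $2^h$ paths, with these sizes and all $\sigma_j=0$. Each node takes its pivot from one path through it. We route every point of $U$ independently in $O(h)$ time, and label those that reach depth $h$. Grouping the labeled points and taking prefix sums gives the new sizes.

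By Lemma~\ref{lem:pipeline}, (P1), and (P3), except with negligible probability all labels are correct and at most $2^{h+1}|U|2^{-4h}\le2^{-h}|U|$ points are stuck. Then $U$ is empty after $\lfloor(\log n)/h\rfloor+1=O(1)$ rounds.

We report failure if grouping fails, if a size becomes negative, or if points remain after these rounds. Otherwise, we check that every group has the right size, and that at each node the maximum of the left side precedes the minimum of the right side. This takes $O(nh)$ work and $O(\log n)$ depth, and only the exact cells pass the check.
\end{proof}

\begin{algorithm}[t]
\caption{Parallel Construction under a Sample Rule}\label{alg:build}
\begin{algorithmic}[1]
\Procedure{Build}{$P$}
\State Draw the prefixes of all nodes of depth less than $h$.
\State For each such node $v$ in parallel, call \textsc{FindAnchors} on the leftmost path through $v$, using \emph{fresh} prefixes strictly below $v$. Propose the anchors that it returns for $v$.
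\State Repeat Lemma~\ref{lem:exact} on the proposed orders until it succeeds.
\State If no node is wrong, keep all $h$ levels, recurse in parallel on the cells at depth $h$, and return.
\State Let $i$ be the least depth of a wrong node. Correct the anchors at depth $i$, and run line~4 again.
\State Keep the anchors at depths up to $i$, and recurse in parallel on the cells at depth $i+1$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:build} shows one phase. On line~5, a node is \emph{wrong} if one of its prefixes has no entry in its computed cell, or if the first such entry differs from the proposed anchor. Membership in a cell is read from a point's label. On line~6, each corrected anchor is the first entry of its prefix in the cell, or a fresh uniform point of the cell if there is none. Recursive calls use fresh randomness.

The fresh prefixes on line~3 are what keeps the output unbiased. They ensure that the decision to keep a level does not depend on the random choices at that level or below it.

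\begin{theorem}\label{thm:main}
Fix a sample rule with a constant number of anchors and unit-cost comparisons. Algorithm~\ref{alg:build} outputs a median tree on $n\ge2$ points with exactly the distribution defined by the rule. For every $x\ge0$, with probability at least $1-2^{-x}$, it takes $O(n(\log n+x))$ work and $O(\log n+x)$ depth on a binary fork-join word RAM.
\end{theorem}

\begin{proof}
We first consider the distribution. Within a phase, condition on the seeds and fresh prefixes of line~3, and on the prefixes from line~2 at depths less than $i$. These determine the proposals at depths less than $i$, the computed cells at depth $i$, and whether any node of depth less than $i$ is wrong. The phase keeps depth $i$ exactly when there is no such node. In that case, the prefixes at depth $i$ are still independent and uniform. Whether or not they are corrected, the anchors kept at depth $i$ are the first members of their cells in these prefixes, or fresh uniform members. They are therefore independent and uniform in their cells. Levels that the phase does not keep are generated by recursive calls with fresh randomness. The claim follows by induction on $n$.

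We now bound the cost. Let $\eta=\varepsilon/2$, and consider a phase on $n'$ points, for which $h\ge\eta\log n'$. By Lemma~\ref{lem:anchors} and a union bound, it has a wrong node with probability at most $2^{-h}\le(n')^{-\eta}$. Let $\phi$ be the number of failed attempts of Lemma~\ref{lem:exact} in the phase, plus one if it has a wrong node. The phase takes $O((1+\phi)\log n')$ depth, and its work is at most $n'$ times this bound. There are at most two loops of attempts, so given the earlier phases,
\[
\mathbb E\big[(n')^{\eta\phi/2}\big]\le\frac{1+(n')^{-\eta/2}}{\big(1-(n')^{-\eta/2}\big)^2}\le2.
\]

Fix a leaf position, and let $S$ be the sum of $\phi\log n'$ over the phases above it. A phase with $\phi=0$ completes at least $\eta\log n'$ levels. The phases above the leaf therefore have total depth $O(\log n+S)$. Each completes at least one level, so there are at most $\lceil\log n\rceil$ of them, and $\mathbb E[2^{\eta S/2}]\le2n$. By Markov's inequality,
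\[
\Pr\big[S>(2/\eta)(2\log n+1+x)\big]\le2^{-x}/n.
\]
A union bound over the $n$ leaves gives the depth bound. Dividing the work of each phase equally among the leaves below it gives the work bound.
\end{proof}

Taking $x=c\log n$ gives $O(n\log n)$ work and $O(\log n)$ depth with probability at least $1-n^{-c}$, for any constant $c$. Neither bound can be improved for the class of sample rules. Using one order at every node sorts the input, and binary forking needs $\Omega(\log n)$ depth to write $n$ outputs.

\subsection{Deterministic Construction under Aggregate Rules}

A single misplaced point can change the widest coordinate of a cell. When the dimension is constant, however, we can afford to try every coordinate at every node.

Let $T^*$ be the tree of height $h$ in which each internal node has $2d$ children, one for each coordinate and side. Every node $c$ of $T^*$ has a cell $P_c$ of known size. In this subsection, $h$ is the largest integer with $L=(2d)^h\le n^\varepsilon$, for a small constant $\varepsilon$ that depends on $d$. We keep a set $U$ of unsettled points, initially $P$, and the sizes $k_c=|P_c\cap U|$.

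A round begins by sorting $U$ in each coordinate. We cut each order into at most $L^3$ slabs of at most $\Delta=\lceil|U|/L^3\rceil$ points. A \emph{tile} is a product of $d$ slabs, and a \emph{box} is a product of $d$ intervals of slabs. One more sort gives the count and aggregate of every tile, and we count the points of every box by brute force.

We assign a box $X_c$ to each node, starting with the whole grid at the root. Let $c$ be a child of $v$ at depth $i$. Then $X_c$ is the longest initial run of slabs of $X_v$, in the order $\prec_c$, with at most
\[
t_c=k_c-(i-1)(\Delta-1)
\]
points. It is empty if $t_c<0$. We tabulate this map for every node and every possible parent box, so that each node finds $X_c$ with $O(h)$ lookups.

A tile is \emph{settled} if, for every internal $v$ whose box contains it and every coordinate, it lies in the box of one of the two corresponding children. Each settled tile in $X_c$ is subtracted from $k_c$ and added to the aggregate of $c$. The points of settled tiles leave $U$.

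When $U$ is empty, every node evaluates the rule on its aggregate. The actual tree consists of the nodes whose paths obey the rule at every ancestor. Each settled tile finds the leaf of that tree whose box contained it in its round. We sort the points by leaf and recurse.

\begin{theorem}\label{thm:aggregate}
For constant $d$ and any aggregate rule, the median \kdtree{} on $n$ points can be built deterministically in $O(n\log n)$ work and $O(\log n)$ time on a CREW PRAM. With binary fork-join, it can be built deterministically in the same work and $O(\log n\log\log n)$ depth.
\end{theorem}

\begin{proof}
Identify each box with the points of $U$ in it. We claim that at depth $i$, $X_c\subseteq P_c$ and $|X_c|\ge k_c-i(\Delta-1)$. This is immediate at the root and when $t_c<0$. Otherwise, by induction $X_v$ contains at least $t_c$ points of $P_c$, and they precede its other points. Hence $X_c\subseteq P_c$. A slab has at most $\Delta$ points, so maximality gives $|X_c|\ge t_c-(\Delta-1)$.

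It follows, by induction on depth, that a point of a settled tile lies in $X_c$ if and only if it lies in $P_c$. The sizes and aggregates are therefore maintained exactly. A point of an unsettled tile lies in $P_c\setminus X_c$ for some $c$. Since $T^*$ has fewer than $2L$ nodes and $2h\le L$, the number of such points is at most $2Lh(\Delta-1)\le|U|/L$. Thus $O(1)$ rounds suffice.

A round uses $O(1)$ sorts, together with $O(n)+L^{O(d)}$ work and $O(\log n)$ depth. For small $\varepsilon$ this extra work is $O(n)$. Recursive calls have at most $n^{1-\delta}$ points for a constant $\delta>0$, so the logarithms of the subproblem sizes decrease geometrically. The two bounds follow from the sorting algorithms of~\cite{cole} and~\cite{spms}, respectively.
\end{proof}

\section{Batch-Dynamic Parallel Algorithms}

As in the BDL-tree~\cite{bdl}, we apply the logarithmic method of Bentley and Saxe~\cite{saxe}. We keep median trees $T_0,T_1,\ldots$, where $T_j$ is empty or stores more than $2^{j-1}$ and at most $2^j$ points. These counts include points marked as deleted. A query searches every tree and ignores marked points.

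\subsection{Parallel Insertion}
To insert $B\ge1$ points with new identifiers, we find the least $j$ with $B+\sum_{i\le j}|T_i|\le2^j$. We build a new $T_j$ from the batch and the points of $T_0,\ldots,T_j$, keeping their marks, and we empty the smaller trees.

\subsection{Parallel Deletion}
To delete $B$ distinct stored points, we search for each point in each tree independently and mark it at its leaf. If more than half of all stored points are now marked, we build one tree on the unmarked points and discard the old trees.

\begin{theorem}\label{thm:dynamic}
Under the assumptions of Theorem~\ref{thm:main}, a set of $n$ points can be maintained in $O(\log n)$ median trees so that a batch of $B$ insertions or deletions takes $O(\log(n+B))$ depth with high probability in $n+B$. Starting from the empty set, a batch takes $O(B\log^2N)$ expected amortized work, where $N$ is the largest size that the set reaches.
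\end{theorem}

\begin{proof}
At most $2n$ points are stored between batches, so there are $O(\log n)$ trees. The searches of a deletion take $O(B\log^2n)$ work and $O(\log(n+B))$ depth. A batch performs at most one construction, on $O(n+B)$ points that are gathered by copying and packing. Theorem~\ref{thm:main} with $x=\Theta(\log(n+B))$ gives the depth bound.

An insertion that builds $T_j$ takes $O(2^j\log N)$ expected work. By the minimality of $j$, more than $2^{j-1}$ of its points are new or come from trees of smaller index. We charge $O(\log N)$ to each of them. A point's index rises $O(\log N)$ times between global rebuilds, so $O(\log^2N)$ credit per point suffices. At a global rebuild, the marked points outnumber the rest. They pay for the construction and for new credit on the remaining points.
\end{proof}

\section{Conclusion}

Median trees whose cuts depend on a constant number of random points of each cell, including vantage-point trees, can be built in the work and depth of sorting, with high probability and without changing their distribution. In constant dimension, widest-spread \kdtrees{} can be built deterministically within the same bounds on a CREW PRAM. Two questions remain. One is whether the widest-spread rule allows logarithmic depth when the dimension grows with $n$. The other is whether the lookup tables and the large constants in Theorem~\ref{thm:main} can be avoided.

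\end{document}
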